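\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts, amssymb, amsmath, enumerate, fullpage}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fresh}{\rho_{\mathrm{fresh}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{On the exact rate of the block Kaczmarz method\\ with reused Gaussian sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block Gaussian Kaczmarz method solves an $m\times n$ linear system by projecting, at each step, onto the solutions of $s$ random combinations of the equations. Since these sketches are expensive, Rebrova and Needell proposed to draw $N$ of them once and reuse them. They proved convergence for $N$ of order $m^2\log m$ and asked how small the collection can be.

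We determine the convergence rate of this method as an explicit function of $N$, $s$ and the singular values of the matrix. The upper and lower bounds are given by the same formula, evaluated at sketch sizes $s\pm O(\sqrt{s}\log(nN))$, and they hold for every matrix of full column rank. The formula shows that the price of reuse is about $n/N$ columns in each sketch. In particular, $N=O(n/s)$ sketches remove the influence of the top $s/2$ singular values, which is optimal; we prove this for all $s$, with no logarithmic factors. The main tool is a sharp threshold for an indefinite quadratic form to be positive on a product of random subspaces, which gives a converse to Gordon's escape theorem for a class of non-convex cones.
\end{abstract}

\maketitle

\section{Introduction}
This paper finds the rate at which the block Gaussian Kaczmarz method converges when it may only use a fixed finite collection of sketches. We first recall the method and the quantity that governs its convergence.

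\subsection{Kaczmarz and sketch-and-project algorithms}
Let $Ax=b$ be a consistent system with solution $x_*$, where $A\in\R^{m\times n}$ has full column rank. The Kaczmarz method \cite{Kaz} projects the current iterate onto the solution set of one equation at a time. Strohmer and Vershynin \cite{StrVer} showed that a suitable random choice of the equation contracts the mean squared error by the factor $1-\sigma_{min}^2(A)/\|A\|_F^2$. Block versions use several equations per step \cite{Elf,NeeTro}. In the sketch-and-project framework of Gower and Richt\'arik \cite{GowRic}, all these methods take the form
\begin{equation}\label{iter}
x_{k+1}=x_k+(S^TA)^\dagger S^T(b-Ax_k),
\end{equation}
where the $m\times s$ sketch $S$ is drawn independently at each step from some distribution.

Let $P=(S^TA)^\dagger S^TA$ be the orthogonal projection onto the row space of $S^TA$. Then $x_{k+1}-x_*=(I-P)(x_k-x_*)$, and so
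\begin{equation}\label{rate}
\E\|x_k-x_*\|^2\le(1-\rho)^k\|x_0-x_*\|^2,\qquad \rho:=\lambda_{min}(\E P).
\end{equation}
We call $\rho$ the \emph{rate} of the method. It is the largest number for which \eqref{rate} holds for all $k$ and $x_0$. Indeed, if $x_0-x_*$ is an eigenvector of $\E P$ with eigenvalue $\rho$, then \eqref{rate} is an equality for $k=1$. For this $x_0$ we also have $\|\E x_k-x_*\|=(1-\rho)^k\|x_0-x_*\|$ for all $k$, so an upper bound on $\rho$ is a lower bound on the error at every step.

\subsection{Notations}
The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n>0$, and the sketch size satisfies $1\le s<n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. A quadratic form on a Euclidean space is identified with its symmetric operator. A \emph{Gaussian} vector or matrix has independent $N(0,1)$ entries. The letters $C,c$ denote positive constants that may change from line to line; they are absolute unless stated otherwise. We put $\sup\emptyset=0$.

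\subsection{Organization and Contribution}
In Section~\ref{sec:results} we describe the finite collection method, review what is known about it, and state our results. Theorem~\ref{theor1} gives its rate for every matrix, with matching upper and lower bounds. Corollary~\ref{cor} compares this rate with that of fresh sketches. Theorem~\ref{theor2} shows that $O(n/s)$ sketches suffice for every $s$, which answers the question of \cite{RebNee}. Theorem~\ref{theor3} is the result on quadratic forms behind Theorem~\ref{theor1}. All proofs are in Section~\ref{sec:proofs}. In Section~\ref{sec:examples} we evaluate the rate on several matrix models, including one on which reuse is arbitrarily slower than fresh sketching.

\section{Finite block Gaussian Kaczmarz}\label{sec:results}

The block Gaussian Kaczmarz (BGK) method is the iteration \eqref{iter} with a new Gaussian sketch at every step. We denote its rate by $\fresh(s)$. The method was proposed in \cite{GowRic} and first analyzed for general $s$ by Rebrova and Needell \cite{RebNee}. Later work showed that its rate is governed by the effective dimension
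\[
d(\gamma):=\sum_{j=1}^n\frac{\sigma_j^2}{\sigma_j^2+\gamma},\qquad \gamma>-\sigma_n^2 .
\]
Derezi\'nski, Liang, Liao and Mahoney \cite{DLLM} introduced the surrogate $A^TA(A^TA+\gamma I)^{-1}$ for $\E P$, where $d(\gamma)=s$. Its smallest eigenvalue is $r_\infty(s)$, where
\[
r_\infty(x):=\sup\left\{\frac{\sigma_n^2}{\sigma_n^2+\gamma}\ :\ \gamma>0,\ d(\gamma)\le x\right\}.
\]
Derezi\'nski and Rebrova \cite{DerReb} proved multiplicative estimates for $\E P$ when $s$ is small compared to the stable rank of $A$. They also showed that BGK is insensitive to a number of large singular values proportional to $s$.

A step of BGK is costly, because $S^TA$ has to be formed and factored. In the \emph{finite BGK method} of \cite{RebNee}, one draws a collection $\cS=\{S^{(1)},\dots,S^{(N)}\}$ of independent $m\times s$ Gaussian matrices in advance, and each step uses a uniformly random member of $\cS$. The expensive operations are then performed only $N$ times. Given $\cS$, the rate is
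\[
\rho(\cS)=\lambda_{min}\Big(\frac1N\sum_{i=1}^NP_i\Big),
\]
where $P_i$ is the projection associated with $S^{(i)}$. It was proved in \cite{RebNee} that, with high probability, $\rho(\cS)\ge s\sigma_n^2/(36m\sigma_1^2)$ when $Cm^2\log m\le N\le e^{m/3}$. The experiments there suggested that far fewer sketches are needed, and the authors asked whether $N=O(m)$ can be justified.

The closest later result that we know of is the block memoization scheme of Derezi\'nski, Needell, Rebrova and Yang \cite{DNRY}. After a randomized Hadamard transform, and with Tikhonov-regularized projections, they retain their guarantee for fresh blocks using $m/s$ stored blocks, up to logarithmic factors. Tu et al.\ \cite{Tu} showed on specific matrices that a fixed partition can be much slower than fresh blocks for the block Gauss--Seidel method. Fresh and reused sketches are compared for a ridge regression solver in \cite{MLD}. These works give sufficient conditions or examples, and do not determine how the rate depends on the size of the collection.

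\subsection{Main results}
For $N\ge2$ and real $x$, define the non-decreasing function
\begin{equation}\label{rN}
r_N(x):=\sup\left\{\frac{\beta}{\beta+\gamma}\ :\ 0\le\beta<\sigma_n^2,\ \ \gamma>0,\ \ d(-\beta)+(N-1)\,d(\gamma)\le Nx\right\}.
\end{equation}
Our main theorem identifies $r_N(s)$ as the rate of the finite BGK method.

\begin{theorem}[Rate of a finite collection]\label{theor1}
Let $A$ be any $m\times n$ matrix of full column rank, and let $\cS$ be a collection of $N\ge2$ independent $m\times s$ Gaussian matrices. Let $\eta\in(0,1)$, and suppose that
\[
\delta:=C\sqrt{s}\,\log(nN/\eta)\le s,
\]
where $C$ is a sufficiently large absolute constant. Then, with probability at least $1-\eta$,
\begin{equation}\label{main}
r_N(s-\delta)\ \le\ \rho(\cS)\ \le\ r_N(s+\delta).
\end{equation}
\end{theorem}

There is no constant factor in \eqref{main}, and no assumption on the condition number, the stable rank or the ratio $s/n$. The only error is a change in the sketch size, which is $o(s)$ as soon as $s\gg\log^2(nN/\eta)$.

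The next corollary interprets the formula. Put
\[
s_N:=\frac{Ns-n}{N-1}=s-\frac{n-s}{N-1}.
\]

\begin{corollary}[The price of reuse]\label{cor}
On the event \eqref{main}, for every $\eps\in(0,1)$,
\begin{equation}\label{price}
(1-\eps)\,r_\infty\Big(s-\frac{n}{\eps N}-\delta\Big)\ \le\ \rho(\cS)\ \le\ r_\infty(s_N+2\delta).
\end{equation}
Moreover, $\rho(\cS)\ge(1-\eps)\fresh(s')$ for every positive integer $s'\le s-\frac{n}{\eps N}-\delta-3$.
\end{corollary}

Thus $N$ reused sketches behave like fresh sketches from which about $n/N$ columns have been removed. When the singular values decay slowly, this changes the rate very little. When they drop sharply between the indices $s_N$ and $s$, it can change the rate by an arbitrarily large factor (Section~\ref{sec:outliers}).

\begin{remark}
The function $r_\infty$ describes fresh sketches for every matrix, in the sense that
\[
\tfrac14\,r_\infty(s-C\sqrt s\log n)\le\fresh(s)\le r_\infty(s+3).
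\]
The second inequality is Lemma~\ref{fresh_lemma}. For the first, concavity of $\lambda_{min}$ gives $\fresh(s)\ge\E\rho(\cS)$, and we apply \eqref{price} with $N=2n$ and $\eps=\eta=1/2$. (If $\delta>s$, the left hand side is zero.)
\end{remark}

\subsection{Collections of optimal size}
If $Ns<n$, the ranges of the $P_i$ do not span $\R^n$ and $\rho(\cS)=0$. The following result shows that any constant factor more is enough. It gives up the sharp constant of Theorem~\ref{theor1}, but it holds for all sketch sizes, including $s=1$.

\begin{theorem}[Optimal collection size]\label{theor2}
Let $A$ be any $m\times n$ matrix of full column rank, and let $\cS$ be a collection of $N$ independent $m\times s$ Gaussian matrices. Let $\eps\in(0,1)$, and let $\ell\ge0$ be an integer such that $N(s-\ell)\ge n+\eps Ns$. Then, with probability at least $1-e^{-Ns}$,
\[
\rho(\cS)\ge c(\eps)\,\frac{s\,\sigma_n^2}{\sum_{j>\ell}\sigma_j^2},
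\]
where $c(\eps)>0$ depends only on $\eps$. In particular, if $N\ge4n/s$, one can take $\ell=\lfloor s/2\rfloor$ and an absolute constant.
\end{theorem}

\begin{remark}[Acceleration]
Let $M=\frac1N\sum_iP_i$. With tuned parameters, accelerated sketch-and-project \cite{GHRS} converges with the factor $1-\sqrt{\rho/\nu}$, where $\nu=\|\frac1N\sum_i(M^{-1/2}P_iM^{-1/2})^2\|$. Since $P_i\preceq NM$, we have $\nu\le N$. So for $N=\lceil4n/s\rceil$ the accelerated method needs $O(\bar\kappa\, n/s)$ steps per digit of accuracy, where $\bar\kappa^2=\frac1n\sum_{j>s/2}\sigma_j^2/\sigma_n^2$. This is the dependence on the spectrum obtained in \cite{DNRY}, here with no logarithms and no regularization. The comparison concerns iteration counts only, as the Hadamard preprocessing of \cite{DNRY} is cheaper than Gaussian sketching.
\end{remark}

\subsection{Quadratic forms on products of random subspaces}
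We will see that $\rho(\cS)>r$ exactly when a certain indefinite quadratic form is positive definite on a product of $N$ random subspaces of codimension $s$. The following quantity decides when this happens.

\begin{definition}[Critical codimension]
For a quadratic form $Q$ on a Euclidean space, let
\[
\theta(Q):=\inf\big\{\tr(I+tQ)^{-1}\ :\ t\ge0,\ I+tQ\succ0\big\}.
\]
\end{definition}

Note that $\theta(Q)$ is at most the dimension of the space, is unchanged when $Q$ is multiplied by a positive number, and equals $\dim\ker Q$ if $Q\succeq0$. We call a form $Q(u_1,\dots,u_N)$ on $(\R^n)^N$ \emph{exchangeable} if it is invariant under permutations of $u_1,\dots,u_N$.

\begin{theorem}[Threshold for positivity]\label{theor3}
There is an absolute constant $C_0$ such that the following holds. Let $N\ge1$, $L\ge1$ and $\delta:=C_0L\sqrt s\le s$. Let $Q$ be an exchangeable form on $(\R^n)^N$ with a negative eigenvalue. Let $G_1,\dots,G_N$ be independent $n\times s$ Gaussian matrices, and put $V_i=\ker G_i^T$. Then, with probability at least $1-20Nn^3e^{-L}$,
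\begin{enumerate}[(a)]
\item if $\theta(Q)\le N(s-\delta)$, then $Q$ is positive definite on $V_1\times\dots\times V_N$;
\item if $\theta(Q)\ge N(s+\delta)$, then $Q$ is not positive definite on $V_1\times\dots\times V_N$.
\end{enumerate}
\end{theorem}

Part (a) says that the product subspace misses the cone $\{Q\le0\}$. We prove it by Gordon's method \cite{Gor85,Gor88}, applied to several independent blocks (for another multi-block comparison, see \cite{ABGVH}). Part (b) is the main difficulty. The classical converses to Gordon's theorem \cite{Sto,ALMT,TOH} rely on convexity, and the cone $\{Q\le0\}$ is not convex.

To prove (b), we first show that one random linear constraint lowers $\theta$ by at most about one on average. This step is inspired by the barrier arguments of \cite{BSS,SriVer}, and it settles the case $N=1$. We then remove the blocks of constraints one at a time, replacing each with a quadratic penalty. An auxiliary Gaussian vector turns the resulting trace inequality into a positivity condition, which prevents the errors from adding up over the $N$ blocks. When $N$ is fixed and the dimensions grow proportionally, the location of the threshold is what free probability \cite{NicSpe} would suggest. Our proof does not use that theory and is uniform in $Q$, $n$ and $N$.

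\section{Proofs of Main Results}\label{sec:proofs}

We use the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver} throughout. For a Gaussian vector $g$, a symmetric matrix $Z$ and $x\ge1$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{HW}
|g^TZg-\tr Z|\le C\big(\sqrt x\,\|Z\|_F+x\|Z\|\big)\le 2Cx\|Z\|_F .
\end{equation}

\subsection{Proof of Theorem~\ref{theor3}(a), positivity via Gaussian comparison}
We need two auxiliary statements. The first describes the minimizer in the definition of $\theta$.

\begin{lemma}\label{minimizer}
Let $B$ be a form with eigenvalues $b_j$, at least one of them negative. Put $q_j(t)=(1+tb_j)^{-1}$ and $f(t)=\sum_jq_j(t)$ for $0\le t<1/|\min_jb_j|$. Then $f$ attains its infimum at some $t_*$, and the numbers $p_j=q_j(t_*)$ satisfy
\[
\sum_jp_j=\sum_jp_j^2=\theta(B),\qquad \sum_j\frac{(q_j(t)-p_j)^2}{q_j(t)}\le f(t)-\theta(B).
\]
\end{lemma}
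\begin{proof}
The function $f$ tends to infinity at the right endpoint, so it has a minimizer $t_*$. There, $f'(t_*)=-\sum_jb_jp_j^2\ge0$ and $t_*f'(t_*)=0$. Hence $\sum_jp_j=\sum_jp_j^2(1+t_*b_j)=\sum_jp_j^2$. Expanding the square,
\[
\sum_j\frac{(q_j(t)-p_j)^2}{q_j(t)}=f(t)-2\theta(B)+\sum_jp_j^2(1+tb_j)=f(t)-\theta(B)-tf'(t_*).\qedhere
\]
\end{proof}

The second is Gordon's comparison inequality \cite[Theorem 1.1]{Gor85}. It is stated there for finite index sets, and extends to the following setting by passing to finite nets.

\begin{theorem}[Gordon]\label{gordon}
Let $X_{e,z}$ and $Y_{e,z}$ be continuous centered Gaussian processes on a product of two compact metric spaces. Suppose that $\E X_{e,z}X_{e',z'}\ge\E Y_{e,z}Y_{e',z'}$ for all indices, with equality whenever $e=e'$. Then for every real $a$,
\[
\P\big(\min_e\max_zX_{e,z}\ge a\big)\ge\P\big(\min_e\max_zY_{e,z}\ge a\big).
\]
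\end{theorem}

\noindent{\bfseries Proof of Theorem~\ref{theor3}(a).}
Let $t_*$ be the minimizer for $Q$, and put $T_*=(I+t_*Q)^{-1}$, $\eps=s^{-1/2}$ and
\[
T:=\Big(I+\frac{t_*}{1+\eps}Q\Big)^{-1}=(1+\eps)\,T_*(I+\eps T_*)^{-1}\succ0.
\]
By Lemma~\ref{minimizer} and the assumption on $\theta(Q)$,
\[
\tr T\le N(s-\delta+\sqrt s),\qquad \|T\|_F^2\le4Ns,\qquad\|T\|\le2\sqrt s .
\]
Let $J$ be the $N\times N$ matrix with all entries $1/N$. By exchangeability,
\[
T=T_1\otimes(I-J)+T_0\otimes J=T_1\otimes I+Z\otimes J,\qquad Z:=T_0-T_1,
\]
with $n\times n$ matrices $T_0,T_1\succeq0$ (take $T_1=0$ if $N=1$). Since $\|T\|_F^2=(N-1)\|T_1\|_F^2+\|T_0\|_F^2$, we have $\|T_1\|_F^2\le8s$ and $\|Z\|_F\le5\sqrt{Ns}$. Also $\|Z\|\le2\sqrt s$ and $\tr T_1+\frac1N\tr Z=\frac1N\tr T$.

Let $g_1,\dots,g_N\in\R^n$ be independent Gaussian vectors, and let $\Gamma$ be the matrix with these columns. For a unit vector $w\in\R^N$ put $g_w=(w_1g_1,\dots,w_Ng_N)$. Then
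\[
g_w^TTg_w=\sum_iw_i^2\,g_i^TT_1g_i+\frac1N(\Gamma w)^TZ(\Gamma w).
\]
Apply \eqref{HW} with $x=L$ to each $g_i^TT_1g_i$. Apply it with $x=3N+L$ to the Gaussian vector $\Gamma w$, for each $w$ in a $1/4$-net of the sphere with at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its form on such a net, so $\|\Gamma^TZ\Gamma-(\tr Z)I\|\le CNL\sqrt s$. If $C_0$ is large, we conclude that with probability at least $1-4Ne^{-L}$,
\begin{equation}\label{gw}
g_w^TTg_w\le\tfrac1N\tr T+CL\sqrt s\le s-\delta/2\qquad\text{for all unit } w .
\end{equation}

Let $\cK$ be the compact set of tuples $e=(e_1,\dots,e_N)$ of unit vectors in $\R^n$ such that $Q(w_1e_1,\dots,w_Ne_N)\le0$ for some unit $w\in\R^N$. For $e\in\cK$, $i\le N$ and unit $v\in\R^s$, put
\[
X_{e,(i,v)}=e_i^TG_iv+\xi_i,\qquad Y_{e,(i,v)}=\langle g_i,e_i\rangle+\langle h_i,v\rangle,
\]
where $\xi_i\in\R$ and $h_i\in\R^s$ are further independent Gaussians. Both covariances vanish for $i\ne i'$. For $i=i'$ their difference is $(1-\langle e_i,e_i'\rangle)(1-\langle v,v'\rangle)$. So Theorem~\ref{gordon} applies.

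By \eqref{HW}, all $\|h_i\|\ge\sqrt s-CL$ with probability at least $1-2Ne^{-L}$. Assume this and \eqref{gw}. Given $e\in\cK$, choose $w$ as in the definition of $\cK$ and put $u=(w_ie_i)_i$. Then $\|u\|=1$ and $Q(u)\le0$, so $u^TT^{-1}u\le1$. By the Cauchy--Schwarz inequality, $|\langle g_w,u\rangle|\le\sqrt{s-\delta/2}\le\sqrt s-C_0L/4$. Therefore
\[
\max_{i,v}Y_{e,(i,v)}\ge\sum_iw_i^2\big(\langle g_i,e_i\rangle+\|h_i\|\big)\ge\langle g_w,u\rangle+\sqrt s-CL\ge2L .
\]
By Theorem~\ref{gordon}, $\min\max X\ge2L$ with probability at least $1-6Ne^{-L}$. Also, $\max_i\xi_i<2L$ with probability at least $1-Ne^{-L}$.

If $Q$ is not positive definite on $V_1\times\dots\times V_N$, then some $e\in\cK$ has $e_i\in V_i$ for all $i$, and hence $\min\max X\le\max_i\xi_i$. This has probability at most $7Ne^{-L}$. \qed

\subsection{Proof of Theorem~\ref{theor3}(b), the converse via one constraint at a time}
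The key lemma bounds the effect of a single random constraint on the critical codimension.

\begin{lemma}[One constraint]\label{one_step}
There is an absolute constant $C_1$ with the following property. Let $L\ge1$, and let $B$ be a form on a space of dimension at most $n$, with $\theta:=\theta(B)\ge(C_1L)^2$. Let $g$ be a Gaussian vector in this space, with coordinates $g_j$ in an eigenbasis of $B$, and let $B'$ be the restriction of $B$ to $g^\perp$. Then, with probability at least $1-4ne^{-L}$,
\[
\theta(B')\ge\theta-\Big(1+\frac{C_1L}{\sqrt\theta}\Big)Y .
\]
Here $Y=1$ if $B\succeq0$. Otherwise $Y$ is a convex combination of the $g_j^2$, with weights determined by $B$.
\end{lemma}
\begin{proof}
If $B\succeq0$, then $\theta=\dim\ker B$ drops by at most one. Otherwise we use the notation of Lemma~\ref{minimizer}, and put
\[
Y=\frac1\theta\sum_jp_j^2g_j^2,\qquad \omega=\frac{L}{\sqrt\theta}\le\frac1{C_1},\qquad\Delta(t)=f(t)-\theta .
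\]
The constants $C,C'$ below do not depend on $C_1$. By \eqref{HW} and a union bound, with probability at least $1-4ne^{-L}$,
\begin{equation}\label{good_g}
\max_jg_j^2\le2L\qquad\text{and}\qquad\Big|\sum_jp_jg_j^2-\theta\Big|\le C\omega\theta .
\end{equation}
We work on this event. In particular, $Y\le2L$.

If $T=(I+tB)^{-1}\succ0$, then the inverse of $I+tB'$ on $g^\perp$, extended by zero, is $T-Tgg^TT/(g^TTg)$. So on the domain of $f$,
\[
\tilde f(t):=\tr(I+tB')^{-1}=f(t)-h(t),\qquad h(t):=\frac{\sum_jq_j(t)^2g_j^2}{\sum_jq_j(t)g_j^2}.
\]
We estimate $h$ on the compact interval $W=\{t:\Delta(t)\le L\}$, which contains $t_*$. Fix $t\in W$ and write $q_j=q_j(t)$, $\Delta=\Delta(t)$. Lemma~\ref{minimizer} gives $p_j\le\sqrt\theta$ and
\[
\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le\sum_j\frac{(q_j-p_j)^2}{q_j}\le\Delta\le L .
\]
It follows that $q_j\le2p_j+2L\le4\sqrt\theta$, and then $\sum_j(q_j-p_j)^2\le4\sqrt\theta\,\Delta$. By the triangle inequality and \eqref{good_g},
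\begin{gather*}
\Big(\sum_jq_jg_j^2\Big)^{1/2}\ge\Big(\sum_jp_jg_j^2\Big)^{1/2}-\sqrt2\,L\ge(1-C\omega)\sqrt\theta,\\
\Big(\sum_jq_j^2g_j^2\Big)^{1/2}\le\sqrt{\theta Y}+\big(8L\sqrt\theta\,\Delta\big)^{1/2}=\sqrt\theta\,\big(\sqrt Y+\sqrt{8\omega\Delta}\big).
\end{gather*}
Since $2\sqrt{8\omega Y\Delta}\le64\omega Y+\Delta/8$, for $C_1$ large this gives $h(t)\le(1+C'\omega)Y+\Delta/2$. Also, \eqref{good_g} gives $h(t_*)\ge(1-C'\omega)Y$. Thus
\begin{equation}\label{window}
\tilde f(t)\ge\theta-(1+C'\omega)Y+\frac{\Delta(t)}2\quad(t\in W),\qquad\tilde f(t_*)\le\theta-(1-C'\omega)Y .
\end{equation}

At a point where $\Delta(t)=L$, these bounds give $\tilde f(t)-\tilde f(t_*)\ge L/2-4C'\omega L>0$. The right endpoint of $W$ is such a point, and so is the left endpoint unless it is $0$. The function $\tilde f$ is convex on its whole domain $\{t\ge0:I+tB'\succ0\}$, which may be larger than the domain of $f$. Hence its infimum $\theta(B')$ is attained in $W$, and \eqref{window} proves the lemma once $C_1\ge C'$.
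\end{proof}

Iterating the lemma gives the converse for one block.

\begin{proposition}[One block]\label{one_block}
There is an absolute constant $C_2$ such that the following holds. Let $L\ge1$ and $\delta_1:=C_2L\sqrt s\le s$. Let $B$ be a form on $\R^n$ with $\theta(B)\ge s+\delta_1$, and let $G$ be an $n\times s$ Gaussian matrix. Then $B$ is positive definite on $\ker G^T$ with probability at most $5n^2e^{-L}$.
\end{proposition}
\begin{proof}
Let $B_i$ be the restriction of $B$ to the orthogonal complement of the first $i$ columns of $G$. We show that, with probability at least $1-5n^2e^{-L}$,
\begin{equation}\label{induction}
\theta(B_i)\ge s-i+\delta_1/2\qquad\text{for } i=0,\dots,s .
\end{equation}
Then $\theta(B_s)>0$, so $B_s$ is not positive definite.

The assumption $\delta_1\le s$ gives $\delta_1\ge(C_2L)^2\ge2(C_1L)^2$ for large $C_2$. Given the first $i$ columns, the projection of the next one is a Gaussian vector in the domain of $B_i$. If \eqref{induction} holds at $i<s$, then Lemma~\ref{one_step} shows that, outside an event of conditional probability at most $4ne^{-L}$,
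\[
\theta(B_{i+1})\ge\theta(B_i)-w_iY_i,\qquad w_i:=1+\frac{C_1L}{\sqrt{s-i+\delta_1/2}}\le2 .
\]
If \eqref{induction} fails at $i$, put $Y_i=1$. Note that $\sum_{i<s}(w_i-1)\le2C_1L\sqrt s$.

By Jensen's inequality, the conditional expectation of $e^{\lambda(Y_i-1)}$ is at most $e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}$ for $0\le\lambda\le1/4$. So, with $\lambda=1/(8\sqrt s)$, the sequence $\exp\big(\lambda\sum_{l<i}w_l(Y_l-1)-8\lambda^2i\big)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-L}$ we have $\sum_{l<i}w_l(Y_l-1)\le9L\sqrt s$ for all $i\le s$. Outside the exceptional events, induction on $i$ gives
\[
\theta(B_i)\ge s+\delta_1-i-(2C_1+9)L\sqrt s\ge s-i+\delta_1/2,
\]
provided $C_2\ge4C_1+18$. The total failure probability is at most $(4ns+1)e^{-L}$.
\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{theor3}(b).}
Scale $Q$ so that $\lambda_{min}(Q)=-1$. Since $\theta(Q)\le Nn$, we have $n\ge s+\delta$. Take $C_0$ so large that $\delta_1+2\sqrt s\le\delta/4$. Put $\eps=s^{-1/2}$ and $t_0=(1+\eps)^{-s}\le\eps$, and consider the finite family of exchangeable forms
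\[
\cR=\big\{(1+\eps)^{-i}Q:\ 0\le i\le s\big\}\cup\big\{t_0(Q+I)\big\}.
\]

\emph{Step 1: test forms.} For $0\le j\le N$ let $E_j=V_1\times\dots\times V_j\times(\R^n)^{N-j}$. For an exchangeable form $R$, define
\[
R^{[j]}(u)=R(u)+\sum_{i>j}\|u_i\|^2,\qquad u\in E_j .
\]
Suppose that $j<N$ and $R^{[j]}\succ0$. By exchangeability, the last $N-j$ diagonal blocks of the inverse of $R^{[j]}$ are all equal to one $n\times n$ matrix, which we call $T_j(R)$. It depends only on $R$ and $G_1,\dots,G_j$. We have
\begin{equation}\label{monotone}
T_j(R')\preceq T_j(R)\quad\text{if }R'\succeq R,\qquad\quad T_j(cR)\preceq c^{-1}T_j(R)\quad\text{if }0<c\le1 .
\end{equation}
Indeed, $(R')^{[j]}\succeq R^{[j]}$ and $(cR)^{[j]}\succeq cR^{[j]}$, which also shows that the left hand sides are defined.

Let $g\in\R^n$ be a Gaussian vector independent of all $G_i$. The \emph{test forms of level $j$} are $Q^{[j]}$ and, if $j<N$, the bordered forms
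\[
R^{[j]}(u)+2\tau\langle g,u_N\rangle+(s+\delta/2)\tau^2,\qquad(u,\tau)\in E_j\times\R,\quad R\in\cR .
\]
Each level has at most $s+3\le2n$ test forms. A bordered form is positive definite if and only if
\begin{equation}\label{bordered}
R^{[j]}\succ0\qquad\text{and}\qquad g^TT_j(R)g<s+\delta/2 .
\end{equation}
The only test form of level $N$ is the restriction of $Q$ to $V_1\times\dots\times V_N$. We will show that, with high probability, a positive definite test form of level $j\ge1$ yields one of level $j-1$, and that there is none of level $0$.

\emph{Step 2: two likely events.} Let $F$ be a test form of level $j\ge1$. Let $\hat F$ be the form given by the same formula, with $u_j$ allowed to range over $\R^n$ instead of $V_j$. If $\hat F$ is positive definite on the subspace $\{u_j=0\}$, let $B_F(u_j)$ be the minimum of $\hat F$ over all the other variables, that is, the Schur complement of $\hat F$ on the $j$-th block. Then $F\succ0$ if and only if $B_F$ is defined and is positive definite on $V_j$.

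The form $\hat F$ depends only on $G_1,\dots,G_{j-1}$ and $g$. Condition on these and apply Proposition~\ref{one_block} to $G_j$. By a union bound, with probability at least $1-10Nn^3e^{-L}$,
\begin{equation}\label{event1}
\theta(B_F)<s+\delta_1\quad\text{for every positive definite test form $F$ of level $j\ge1$.}
\end{equation}
The matrices $T_j(R)$ are independent of $g$. By \eqref{HW}, for $C_0$ large, the following holds with probability at least $1-4Nne^{-L}$ for all $j<N$ and $R\in\cR$ with $R^{[j]}\succ0$:
\begin{equation}\label{event2}
\tr T_j(R)\le s+\delta/4\ \text{ and }\ \|T_j(R)\|_F^2\le8s\quad\Longrightarrow\quad g^TT_j(R)g<s+\delta/2 .
\end{equation}

\emph{Step 3: descent.} Assume \eqref{event1} and \eqref{event2}. Let $F$ be a positive definite test form of level $j\ge1$, built from $R\in\cR$ (with $R=Q$ if $F=Q^{[j]}$). If $I+B_F\succ0$, then $\hat F+\|u_j\|^2$ is positive definite, and it is a test form of level $j-1$.

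Otherwise $B_F$ has an eigenvalue at most $-1$, so its minimizer from Lemma~\ref{minimizer} satisfies $t_*<1$. Also $t_*>0$, because $\theta(B_F)<n$. The matrix $T_*=(I+t_*B_F)^{-1}$ satisfies
\[
\tr T_*=\|T_*\|_F^2=\theta(B_F)<s+\delta_1 .
\]
The form $t_*\hat F+\|u_j\|^2$ is positive definite, and its Schur complement on the $j$-th block is $T_*^{-1}$. After setting $\tau=0$ (if $F$ is bordered), this form is at most $(t_*R)^{[j-1]}$, since $t_*<1$. Neither setting $\tau=0$ nor increasing the form can decrease the Schur complement. Hence $(t_*R)^{[j-1]}\succ0$ and
\[
T_{j-1}(t_*R)\preceq T_* .
\]

We now round $t_*R$ to a member of $\cR$. If $t_*R=tQ$ with $t\ge t_0$, then $R':=ct_*R$ belongs to $\cR$ for some $c\in[(1+\eps)^{-1},1]$. In all other cases $t_*R\preceq R':=t_0(Q+I)$, because $Q+I\succeq0$. Either way, \eqref{monotone} gives $(R')^{[j-1]}\succ0$ and $T_{j-1}(R')\preceq(1+\eps)T_*$. Consequently,
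\[
\tr T_{j-1}(R')\le s+\delta_1+2\sqrt s\le s+\delta/4,\qquad\|T_{j-1}(R')\|_F^2\le8s .
\]
By \eqref{event2} and \eqref{bordered}, the bordered form of level $j-1$ built from $R'$ is positive definite.

\emph{Step 4: level zero.} The form $Q^{[0]}=Q+I$ is singular. Fix $R\in\cR$ with $I+R\succ0$, and put $T=(I+R)^{-1}$. Every diagonal block of $T$ equals $T_0(R)$. Fischer's determinant inequality and the bound $\log(1+x)\ge x/(1+x)$ give
\[
N\log\det(I+\eps T_0(R))\ge\log\det(I+\eps T)\ge\eps\tr\big((1+\eps)I+R\big)^{-1}\ge\frac{\eps\,\theta(Q)}{1+2\eps}.
\]
In the last step we used that $(1+\eps)I+R=a(I+tQ)$ with $t\ge0$ and $1\le a\le1+2\eps$. Next, $\theta(Q)/(1+2\eps)\ge N(s+\delta-4\sqrt s)$. By Markov's inequality applied to $\exp(-\frac\eps2g^TT_0(R)g)$,
\[
\P\big(g^TT_0(R)g<s+\delta/2\big)\le\frac{e^{\eps(s+\delta/2)/2}}{\det(I+\eps T_0(R))^{1/2}}\le\exp\Big(2-\frac{C_0L}4\Big)\le e^{-L}.
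\]
So, with probability at least $1-2ne^{-L}$, no test form of level $0$ is positive definite. When this event, \eqref{event1} and \eqref{event2} all hold, Step 3 shows that the test form of level $N$ is not positive definite. The three failure probabilities add up to less than $20Nn^3e^{-L}$. \qed

\subsection{Proof of Theorem~\ref{theor1}, the rate as a positivity threshold}
From now on we work in the basis of right singular vectors of $A$. Then $A=U\Sigma^{1/2}$, where $U$ has orthonormal columns and $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. The matrices $G_i=U^TS^{(i)}$ are independent $n\times s$ Gaussian matrices, and $P_i$ is the projection onto the range of $\Sigma^{1/2}G_i$. As before, $V_i=\ker G_i^T$ and $J$ is the $N\times N$ matrix with entries $1/N$.

\begin{proposition}\label{reduction}
For $r\in(0,1)$ define the exchangeable form
\[
Q_r=(1-r)\,\Sigma^{-1}\otimes(I-J)-r\,\Sigma^{-1}\otimes J .
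\]
Then $\rho(\cS)>r$ if and only if $Q_r$ is positive definite on $V_1\times\dots\times V_N$. Moreover,
\begin{equation}\label{thetaQ}
\theta(Q_r)=\inf_{0<t<\sigma_n^2/r}\Big[d(-rt)+(N-1)\,d\big((1-r)t\big)\Big].
\end{equation}
\end{proposition}
\begin{proof}
Consider the orthogonal projections $\Pi=\bigoplus_i(I-P_i)$ and $D=I\otimes J$ on $(\R^n)^N$. The range of $D$ consists of the vectors $(x,\dots,x)$, so
\[
1-\rho(\cS)=\|D\Pi D\|=\|\Pi D\Pi\| .
\]
Thus $\rho(\cS)>r$ if and only if $\|Dy\|^2<(1-r)\|y\|^2$ for all nonzero $y$ in the range of $\Pi$. This inequality is the same as $(1-r)\|(I-D)y\|^2-r\|Dy\|^2>0$. The vector $y$ lies in the range of $\Pi$ exactly when $u_i:=\Sigma^{1/2}y_i\in V_i$ for all $i$, and in these variables the inequality reads $Q_r(u)>0$.

The eigenvalues of $Q_r$ are $(1-r)/\sigma_j^2$, each $N-1$ times, and $-r/\sigma_j^2$, each once. This gives \eqref{thetaQ}; the point $t=0$ can be omitted by continuity.
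\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{theor1}.}
We apply Theorem~\ref{theor3} with $L=\log(40Nn^3/\eta)$. Its failure probability is then $\eta/2$, and $C_0L\sqrt s\le\delta$ if $C$ is large.

Let $0<r<r_N(s-\delta)$. Some pair $(\beta,\gamma)$ is feasible in \eqref{rN} for $x=s-\delta$ and has $\beta/(\beta+\gamma)>r$. Decreasing $\beta$ preserves feasibility, so we may assume $\beta/(\beta+\gamma)=r$. Taking $t=\beta+\gamma$ in \eqref{thetaQ} gives $\theta(Q_r)\le N(s-\delta)$. By Theorem~\ref{theor3}(a) and Proposition~\ref{reduction}, $\P(\rho(\cS)>r)\ge1-\eta/2$.

Now let $r_N(s+\delta)<r<1$. No pair $(rt,(1-r)t)$ is feasible for $x=s+\delta$, so $\theta(Q_r)\ge N(s+\delta)$. By Theorem~\ref{theor3}(b) and Proposition~\ref{reduction}, $\P(\rho(\cS)\le r)\ge1-\eta/2$.

Let $r$ increase to $r_N(s-\delta)$ in the first bound and decrease to $r_N(s+\delta)$ in the second. If one of the two ranges of $r$ is empty, the corresponding inequality in \eqref{main} follows from $0\le\rho(\cS)\le1$. \qed

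\subsection{Proof of Corollary~\ref{cor}, comparison with fresh sketches}
We need one side of the surrogate formula of \cite{DLLM,DerReb}, in a form that requires no assumption on the stable rank.

\begin{lemma}\label{fresh_lemma}
For every $A$ and $1\le s<n$, we have $\fresh(s)\le r_\infty(s+3)$.
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_n\in\R^s$ be the rows of an $n\times s$ Gaussian matrix. Put $W=\sum_{j<n}\sigma_j^2g_jg_j^T$, and for $\lambda>0$ put $R=(W+\lambda I)^{-1}$ and $\tau=\tr R$. For $j<n$, Gaussian integration by parts in $g_j$, applied to the vector field $\tau(1+\sigma_j^2\tau)^{-1}Rg_j$, gives after rearranging
\begin{align*}
\E\big[\tau\,g_j^TRg_j\big]&=\E\Big[\frac{\tau^2}{1+\sigma_j^2\tau}-\frac{\sigma_j^2\tau}{1+\sigma_j^2\tau}\,g_j^TR^2g_j-\frac{2\sigma_j^2}{(1+\sigma_j^2\tau)^2}\,g_j^TR^3g_j\Big]\\
&\ge\E\Big[\frac{\tau^2}{1+\sigma_j^2\tau}-g_j^TR^2g_j-\frac{g_j^TR^3g_j}{2\tau}\Big].
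\end{align*}
Multiply by $\sigma_j^2$, sum over $j<n$, and use $\tr WR\le s$, $\tr WR^2\le\tau$ and $\tr WR^3\le\tau^2$. With Jensen's inequality, this gives
\[
\Big(s+\frac32\Big)\E\tau\ge\sum_{j<n}\E\frac{\sigma_j^2\tau^2}{1+\sigma_j^2\tau}\ge\sum_{j<n}\frac{\sigma_j^2(\E\tau)^2}{1+\sigma_j^2\E\tau}.
\]
Hence $\gamma:=1/\E\tau$ satisfies $d(\gamma)\le s+3$. By concavity and the independence of $g_n$ and $R$,
\[
\E\frac{\sigma_n^2\,g_n^TRg_n}{1+\sigma_n^2\,g_n^TRg_n}\le\frac{\sigma_n^2}{\sigma_n^2+\gamma}\le r_\infty(s+3).
\]
As $\lambda\to0$, the fraction on the left tends almost surely to $\sigma_n^2g_n^T(W+\sigma_n^2g_ng_n^T)^{-1}g_n$, which is the last diagonal entry $P_{nn}$ of the projection. Finally, $\fresh(s)\le\E P_{nn}$.
\end{proof}

\noindent{\bfseries Proof of Corollary~\ref{cor}.}
Since $d(-\beta)\ge n$, every pair that is feasible in \eqref{rN} for $x=s+\delta$ has $d(\gamma)\le s_N+2\delta$. Together with $\beta<\sigma_n^2$, this gives the upper bound in \eqref{price}.

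For the lower bound take $\beta=(1-\eps)\sigma_n^2$, so that $d(-\beta)\le n/\eps$. Every $\gamma>0$ with $d(\gamma)\le s-\delta-n/(\eps N)$ then gives a feasible pair for $x=s-\delta$, and $\beta/(\beta+\gamma)\ge(1-\eps)\sigma_n^2/(\sigma_n^2+\gamma)$. The last claim follows from Lemma~\ref{fresh_lemma}. \qed

\subsection{Proof of Theorem~\ref{theor2}, all sketch sizes}
We split the spectrum into a head and a tail, as in the analysis of the randomized SVD in \cite{HMT}. We use two standard facts. First, if $H$ is an $a\times b$ Gaussian matrix with $1\le a\le b$, then
\begin{equation}\label{smallball}
\P\big(\sigma_{min}(H)<x\big)\le\Big(\frac{e\,x\sqrt b}{b-a+1}\Big)^{b-a+1};
\end{equation}
see \cite[Proposition A.3]{HMT} for $a\ge2$, while for $a=1$ this follows from the Chernoff bound for $\chi^2_b$. Second, if $K$ is a Gaussian matrix with $s$ columns and $M$ is fixed, then Chevet's inequality and Gaussian concentration \cite[Propositions 10.1 and 10.3]{HMT} give
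\begin{equation}\label{chevet}
\P\big(\|MK\|>\|M\|_F+(\sqrt s+x)\|M\|\big)\le e^{-x^2/2}.
\end{equation}

\noindent{\bfseries Proof of Theorem~\ref{theor2}.}
In this proof, constants may depend on $\eps$. Put $\zeta=\eps/4$ and $\tau=\sum_{j>\ell}\sigma_j^2$. Let $h$ be the number of indices with $\sigma_j^2>\tau/(\zeta s)$. Then $h\le\ell+\zeta s$, so
\[
q:=s-h\ge n/N+3\zeta s .
\]
Split $\Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2)$ after the first $h$ coordinates. Then $\|\Sigma_2\|\le\tau/(\zeta s)$ and $\tr\Sigma_2\le2\tau/\zeta$. Let $H_i$ consist of the first $h$ rows of $G_i$, and $K_i$ of the others. Call the index $i$ \emph{good} if
\[
\|\Sigma_2^{1/2}K_i\|\le C\sqrt\tau\qquad\text{and}\qquad\sigma_{min}(H_i)\ge c\sqrt s,
\]
where the second condition is void if $h=0$. By \eqref{smallball} and \eqref{chevet}, we can choose $C$ and $c$ so that an index is not good with probability at most $e^{-3s/\zeta}$. By independence, at least $(1-\zeta)N$ indices are good, except with probability at most $2^Ne^{-3Ns}$.

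Let the columns of the $s\times q$ matrix $O_i$ be an orthonormal basis of $\ker H_i$, chosen as a function of $H_i$. The matrices $\Gamma_i=K_iO_i$ are independent $(n-h)\times q$ Gaussian matrices. For a set $\mathcal I$ of at least $(1-\zeta)N$ indices, the matrix $[\Gamma_i]_{i\in\mathcal I}$ has between $n+2\zeta Ns$ and $Ns$ columns. By \eqref{smallball} and a union bound, except with probability at most $2^Ne^{-3Ns}$,
\begin{equation}\label{frame}
\sum_{i\in\mathcal I}\Gamma_i\Gamma_i^T\succeq cNs\,I\qquad\text{for all such }\mathcal I .
\end{equation}
The two failure probabilities add up to at most $e^{-Ns}$. Assume that neither failure occurs.

Let $x=(x_1,x_2)$ be a unit vector, split in the same way, and let $i$ be good. For every $v\in\R^q$, the range of $P_i$ contains $\Sigma^{1/2}G_iO_iv=(0,\Sigma_2^{1/2}\Gamma_iv)$, a vector of norm at most $C\sqrt\tau\|v\|$. Hence $\|P_ix\|\ge\|\Gamma_i^T\Sigma_2^{1/2}x_2\|/(C\sqrt\tau)$. Summing the squares over the good indices and using \eqref{frame},
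\begin{equation}\label{tail}
\frac1N\sum_{i=1}^N\|P_ix\|^2\ge c\,\frac{s\sigma_n^2}{\tau}\,\|x_2\|^2 .
\end{equation}
If $h=0$, we are done. Otherwise the range of $P_i$ also contains $(x_1,z)$, where $z=\Sigma_2^{1/2}K_iH_i^\dagger\Sigma_1^{-1/2}x_1$. For good $i$ we have $\|z\|\le C'\|x_1\|$ with a constant $C'\ge1$, and so
\[
\|P_ix\|\ge\frac{\|x_1\|-C'\|x_2\|}{1+C'} .
\]
If $\|x_2\|\ge1/(4C')$, the required bound follows from \eqref{tail}. If not, $\|P_ix\|\ge1/(2+2C')$ for all good $i$. This suffices, since $s\sigma_n^2/\tau\le s/(s-\ell)\le1/\eps$. For the last claim of the theorem, take $\eps=1/4$. \qed

\section{Examples}\label{sec:examples}
We evaluate the rate on several matrix models and relate it to the experiments reported in \cite{RebNee}.

\subsection{Dependence on the size of the collection}
Let all singular values be equal, and let $p=s/n\ge1/N$. By symmetry, $\fresh(s)=p$. For $r<1-1/N$, the infimum in \eqref{thetaQ} equals $n\big(\sqrt{(N-1)r}+\sqrt{1-r}\big)^2$, and solving for $r$ gives
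\[
r_N(s)=\Big(\sqrt{p(1-1/N)}-\sqrt{(1-p)/N}\Big)^2 .
\]
This is the known lower spectral edge for an average of $N$ free projections of trace $p$ \cite{NicSpe}.

The finite collection experiment in \cite{RebNee} uses a well-conditioned matrix with $n=500$ and $s=100$. It reports fast convergence for $N=200$, somewhat slower convergence for $N=25$, and failure for $N=5$. The formula gives $r_N(s)/p\approx0.73$, $0.34$ and $0$, respectively. This comparison is only qualitative, since the spectrum in that experiment is not exactly flat and we have not optimized the constant in $\delta$.

\emph{For a flat spectrum, the fraction of the fresh rate that survives is determined mainly by the oversampling ratio $Ns/n$.}

\subsection{Outlying singular values}\label{sec:outliers}
Let $\sigma_1=\dots=\sigma_\ell=\sigma$ with $\ell<s$, and let all other singular values be $1$. Fix the sketches and let $\sigma\to\infty$. Consider the two families of vectors used in the proof of Theorem~\ref{theor2}, with the split after $\ell$ coordinates. They show that almost surely $P_i\to I_\ell\oplus P_i'$, where the $P_i'$ are independent uniformly random projections of rank $s-\ell$ in $\R^{n-\ell}$. Hence
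\[
\fresh(s)\to\frac{s-\ell}{n-\ell},\qquad\text{while}\qquad\rho(\cS)\to0\ \text{ if and only if }\ N(s-\ell)<n-\ell .
\]
The last condition is exactly $\ell>s_N$. Every sketch spends $\ell$ of its columns on the same $\ell$ directions, and the remaining columns have to span the rest of the space. Taking $\ell=s-1$ shows that at least $n-s+1$ sketches are needed to come within a constant factor of $\fresh(s)$ for all matrices. So the smaller sketch size in Corollary~\ref{cor} cannot be avoided.

Now suppose instead that the smallest singular value is isolated, with $\sigma_n^2\le\sigma_{n-1}^2/n$, and that the rest of the spectrum is arbitrary. For $\beta=(1-\eps)\sigma_n^2$ we have $d(-\beta)\le n+1/\eps$. On the event \eqref{main}, this gives
\[
(1-\eps)\,r_\infty\Big(s_N-2\delta-\frac1{\eps(N-1)}\Big)\le\rho(\cS)\le r_\infty(s_N+2\delta).
\]

\emph{In both models, $N$ reused sketches of size $s$ have the effective size $s_N=(Ns-n)/(N-1)$.}

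\subsection{Gaussian data and coherent rows}
Consider the ordinary block Kaczmarz method of \cite{NeeTro}, on a matrix whose $Ns$ rows are independent $N(0,\Sigma)$ vectors, with a fixed partition into $N$ blocks of size $s$. Its projections have the same joint law as $P_1,\dots,P_N$. So Theorem~\ref{theor1} also gives the rate of this method, for every positive definite covariance $\Sigma$.

Nearly collinear rows correspond to a very large $\sigma_1$. Increasing $\sigma_1$ does not increase $d(-\beta)$, and it raises $d(\gamma)$ by less than one. Hence the new value of $r_N(x+1)$ is at least the old value of $r_N(x)$.

\emph{Coherence in one direction costs at most one column in the formula. This agrees with the observation in \cite{RebNee} that block methods make the same progress per iteration on coherent and incoherent models.}

\section{Conclusions and future directions}
We have determined the rate of the block Gaussian Kaczmarz method with a finite collection of sketches, for every matrix, up to a change of $O(\sqrt s\log(nN))$ in the sketch size (Theorem~\ref{theor1}). The collection size needed for fast convergence is of order $n/s$, and does not depend on the number of equations or on the conditioning (Theorem~\ref{theor2}). The cost of reuse is a smaller effective sketch size, and the upper bound shows that this cost is real.

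Several questions remain. Our two-sided bound requires $s$ to be at least of order $\log^2(nN)$, and we do not know whether the logarithm in $\delta$ can be removed. The proofs use the Gaussian distribution and the independence of the blocks, so it would be interesting to know whether \eqref{rN} also describes sparse sketches, and what replaces it for the memoized Hadamard blocks of \cite{DNRY}. Finally, we have treated consistent systems and uniform sampling from the collection. The exact rate of cyclic sweeps for a general spectrum, and the exact convergence horizon of a finite collection on inconsistent systems, are not addressed here.

\end{document}
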